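# Ideal Design Adaptation in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

The design that minimizes the integrated mean square error of a smoother depends on where the unknown function is rough. We show that it can be learned sequentially. Suppose that a bound for the function and a bound for the error variance are known. Then one procedure competes with an oracle that selects a dyadic partition of the unit cube, a linear smoother from a short list on each cell, and the allocation of the observations. No smoothness or detectability is assumed. The price is a constant factor, which tends to one on equicontinuous classes, and an additive term. Up to a power of $\log n$, this term is the cost of estimating one constant per cell.

For Sobolev classes of order $m$ with an unknown energy profile $v$, we obtain Pinsker's formula with $\int v$ replaced by $(\int v^{1/(4m+1)})^{4m+1}$. When the additive term is negligible and the errors are normal, no sequential procedure does better, even if $v$ is known. The gain over nonsequential designs can be a power of $n$. We also find the sequential minimax rate, up to logarithms, for functions that are smooth off an unknown set of given box dimension.

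*Key words and phrases.* Sequential design, active learning, oracle inequality, Pinsker's constant, localized risk bound, spatial adaptation.

## 1. Introduction and main results

Exact risk constants make it possible to compare regression designs that rates of convergence cannot distinguish. For natural $m$ put

$$r=\frac1{2m+1},\qquad a=\frac1{4m+1},\qquad \gamma(m)=(2m+1)^r\Big(\frac m{\pi(m+1)}\Big)^{1-r}.$$

With $n$ equidistant observations on $[0,1]$ and normal errors of variance $\sigma^2$, the minimax $L_2$ risk over the ball $\|D^mf\|^2\le P$ is asymptotic to $\gamma(m)(\sigma^2/n)^{1-r}P^r$ [Pinsker (1980), Nussbaum (1985)]. Golubev and Nussbaum (1990) noted that no other design density improves on this. They also localized the lower bound. If the design has density $g$ and the energy $(D^mf)^2$ is distributed approximately like a function $v$, their bound (4.2) is

$$\gamma(m)(\sigma^2/n)^{1-r}\int v^rg^{r-1}. \tag{1.1}$$

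Here the uniform design is in general not the best one. By Hölder's inequality, (1.1) is smallest for $g$ proportional to $v^a$, and it then equals

$$\rho_n(v)=\gamma(m)(\sigma^2/n)^{1-r}\Big(\int v^a\Big)^{2-r}. \tag{1.2}$$

For concentrated $v$ the improvement is arbitrarily large. But $v$ is unknown, and $D^mf$ cannot be estimated uniformly over the class. A bandwidth can be chosen after all data are in, whereas a design must be chosen before most of them are. We ask whether (1.2) can still be attained and, more generally, whether an experimenter can do as well as one who is told the ideal design for $f$.

Let $X=[0,1)^d$ and consider observations

$$y_i=f(x_i)+\xi_i,\qquad x_i\in X,\quad i=1,\dots,n, \tag{1.3}$$

where $f$ is measurable and $|f|\le B$. A *sequential procedure* chooses each $x_i$ from the earlier observations and independent random numbers, and finally returns an estimate $\hat f$. Points may be repeated. About the errors we assume only that

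$$E(\xi_i\mid\mathscr F_i)=0,\qquad E(\xi_i^2\mid\mathscr F_i)\le\sigma^2, \tag{1.4}$$

where $\mathscr F_i$ is the history up to and including the choice of $x_i$. The positive constants $B$ and $\sigma$ are known. Throughout, $\ell=\log n$.

We now describe the oracle. A *smoother* is a kernel $K$ on $X\times X$ with

$$\sup_x\int|K(x,z)|\,dz\le\ell,\qquad D(K):=\iint K^2<\infty. \tag{1.5}$$

Let $\mathscr K_n$ be a list of at most $\ell^3$ smoothers, including $K=0$. A dyadic cube of level $j$ is a half-open cube of the grid of side $2^{-j}$. If $A$ is such a cube, $|A|$ its volume and $t_A$ the dilation of $A$ onto $X$, put

$$K_A(x,z)=|A|^{-1}K(t_Ax,t_Az),\quad x,z\in A,\qquad\qquad b(A,K)=\int_A(f-K_Af)^2.$$

A *plan* $\chi$ consists of a finite or countable partition $\mathscr P$ of $X$ into dyadic cubes (up to a null set) and a smoother $K^A\in\mathscr K_n$ for each cell. Define

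$$b=\sum_{A\in\mathscr P}b(A,K^A),\qquad S=\sum_{A\in\mathscr P}\big(|A|D(K^A)\big)^{1/2},\qquad T(\mathscr P)=\sum_{A\in\mathscr P}|A|^{1/2}.$$

With $n_A$ points spread uniformly over $A$, the noise contributes $\sigma^2|A|D(K^A)/n_A$ to the integrated variance. Under the best allocation of $n$ points these terms add up to $\sigma^2S^2/n$. The ideal risk of the plan is therefore

$$R_n(f,\chi)=b+\sigma^2S^2/n. \tag{1.6}$$

Finally, let $J_0$ be the finest level with at most $n^{1/2}$ cubes, and let $\Omega_n(f)$ be the largest oscillation of $f$ on a cube of that level. Always $\Omega_n(f)\le2B$, and $\Omega_n(f)\to0$ uniformly on equicontinuous classes.

**Theorem 1.** *There are $C$ and $n_0$, depending only on $d,\sigma,B$, such that for $n\ge n_0$ the procedure of Section 3 uses at most $n$ observations and satisfies*

$$E\|\hat f-f\|^2\le\inf_\chi\Big\{\Big(1+\frac{\Omega_n(f)^2}{\sigma^2}+\frac C\ell\Big)R_n(f,\chi)+\ell^{48}\,\frac{T(\mathscr P)^2}n\Big\} \tag{1.7}$$

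*for every $f$ with $|f|\le B$ and all errors fulfilling (1.4).*

The last term does not involve the dimensions $D(K^A)$. Moreover $T(\mathscr P)^2$ is at most the number of cells, and it is much smaller when their sizes are very unequal.

To return to (1.2), let $d=1$. A *profile* is a step function $v\ge0$ together with a finite partition $\mathscr A$ of $[0,1)$ into intervals on which $v$ is constant. These intervals need not be dyadic. Put

$$W(v)=\Big\{f\in W_2^m:\ |f|\le B,\ \int_A(D^mf)^2\le\int_Av\ \text{ for all }A\in\mathscr A\Big\}.$$

By the *standard procedure* we mean that of Theorem 1 with the list given in Section 3.5. It depends only on $d,n,\sigma,B$.

**Theorem 2.** *Let $d=1$ and fix $m$ and $P$. As $n\to\infty$, the following hold uniformly over all profiles with $\int v\le P$.*

(i) *Under (1.4), the standard procedure satisfies*

$$\sup_{f\in W(v)}E\|\hat f-f\|^2\le(1+o(1))\rho_n(v)+\ell^{50}T(\mathscr A)^2/n.$$

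(ii) *If the errors are independent $N(0,\sigma^2)$, every sequential procedure, even one depending on $m$ and $v$, satisfies*

$$\sup_{f\in W(v)}E\|\hat f-f\|^2\ge(1-o(1))\rho_n(v)-\ell^{50}T(\mathscr A)^2/n.$$

Thus (1.2) is the exact asymptotic minimax risk whenever it dominates the remainder, and it is attained without knowledge of $m$, $P$ or $v$. The profile may change with $n$. Section 4 shows that this yields exact constants at rates arbitrarily close to $n^{-1}$.

**Remark 1.** Write $\|v\|_s=(\int v^s)^{1/s}$. All the bounds above have the form $\gamma(m)(\sigma^2/n)^{1-r}\|v\|_s^r$. A global bandwidth gives $s=1$. A locally chosen bandwidth with uniform design gives $s=1/(2m+1)$. Choosing the design as well gives $s=1/(4m+1)$.

**Remark 2.** A fixed continuous $v$ can be approximated from above by step functions. Hence (i) also gives the bound $(1+o(1))\rho_n(v)$ on the functions bounded by $B$ in the localized classes of Golubev and Nussbaum (1990).

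**Remark 3.** The powers of $\ell$ are far from optimized. The results are asymptotic, and the procedure is not proposed for practical sample sizes.

Optimal designs for kernel smoothers were studied by Müller (1984). Sequential plug-in versions for a fixed smooth function are due to Cheng, Hall and Titterington (1998); see also Panknin, Müller and Nakajima (2021). Efromovich (2007) obtained sharp minimax results for designs that adapt to an unknown variance function.

Faster rates from sequential sampling are known for jumps and edges [Korostelev (1999), Hall and Molchanov (2003)]. The results closest to Theorem 1 are those of Castro, Willett and Nowak (2005) and Bull (2013). Their improved rates require that fine structure be visible at coarse scales, through a cusp-free condition in the first paper and a detectability condition in the second. For $L_2$ loss, Theorem 1 needs no condition of this kind. Its form follows the oracle inequalities of Donoho and Johnstone (1994) and Donoho (1997), in which the design is fixed.

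Section 2 explains the ideas and Section 3 defines the procedure. Section 4 gives consequences for spatially concentrated roughness. Proofs are in Section 5, except for a combinatorial result proved in the Appendix. We write $\|\cdot\|$ for the $L_2$ norm, $\varepsilon=1/\ell$, and $C,c$ for positive constants that may change from line to line.

## 2. Some background on learning a design

This section is informal and is not used in the proofs. There are three obstacles.

First, the bias of a smoother must be assessed from far fewer observations than the smoother will eventually receive. In an equidistant pilot sample, a signal spread over $D$ coefficients is invisible if its energy is well below $D^{1/2}/n$ [see Ingster (1993)]. Suppose that $v$ lives on an interval of length $\delta$. The relevant energy is then $(\delta^2/n)^{1-r}$ and the dimension is $\delta(n/\delta^2)^r$. Such a pilot therefore fails once $\delta$ is below $n^{-1/(6m+1)}$.

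Replication removes this barrier. Suppose that the residual $f-K_Af$ has size $s$ on a fraction $p$ of the cell. About $1/p$ random points will hit that part, and about $1/s^2$ replicates at each point will reveal the hit. The total cost $1/(ps^2)$ is the reciprocal of the mean square residual, whatever the frequency of the residual. Since $s$ is unknown, we try all its dyadic values. This division of effort is known in property testing as Levin's work investment strategy; see Berman, Raskhodnikova and Yaroslavtsev (2014). The residual itself can be sampled without bias from two observations, however small the bandwidth.

Second, we cannot afford to examine all cubes, so the partition must be found from the top down. Near-best top-down approximation was studied by Binev and DeVore (2004). We need leading constant one, and we use a spending rule: the total effort spent inside a cube may never exceed a small fraction of the cost of leaving it undivided. If the oracle leaves the cube undivided, little has been wasted. If the rule stops us before we reach the oracle's cells, then the undivided cube is nearly as good as those cells.

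Third, (1.6) is not additive over cells. We replace it by $b+\mu S$ for a range of prices $\mu$. This reaches only the convex hull of the pairs $(b,S)$. That is enough, because every point of the hull can be realized by averaging estimators built from separate samples.

## 3. Attainability

Let $J$ be the smallest integer with $2^{dJ}\ge n^2$, and put $\theta=\ell^{-22}$.

**3.1.** *Probes.* Let $n^{-2}\le\mu\le1$. Lemma 3 constructs an experiment on a cube $A$, called a probe at price $\mu$. It uses a predetermined number of observations, at most $\ell^{16}|A|^{1/2}/\mu$. It returns numbers $\hat b(A,K)\ge0$ which with high probability satisfy

$$b(A,K)\le\hat b(A,K)\le(1+\varepsilon)b(A,K)+\mu|A|^{1/2},\qquad K\in\mathscr K_n. \tag{3.1}$$

To a probed cube we attach the cost

$$c(A)=\min_{K\in\mathscr K_n}\big\{\hat b(A,K)/\mu+(|A|D(K))^{1/2}\big\}. \tag{3.2}$$

**3.2.** *The search at price $\mu$.* Probe $X$ and start with the tree $\mathscr T=\{X\}$. A leaf of level less than $J$ may be split into its $2^d$ children if the enlarged tree satisfies

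$$\sum_{I\in\mathscr T,\ I\subsetneq A}|I|^{1/2}\le\theta\,c(A)\qquad\text{for all }A\in\mathscr T. \tag{3.3}$$

For the new leaves this condition is void, so it can be checked before they are probed. Make permitted splits in any fixed order, probing the new leaves each time, until no split is permitted.

Among the partitions of $X$ into members of $\mathscr T$, select one that minimizes $\sum c(A)$. With the minimizers in (3.2) it forms a plan $\chi_\mu$. Let $\hat b_\mu$ be the sum of its estimated biases and $S_\mu$ its value of $S$.

**3.3.** *Combining the prices.* Run the searches for $\mu=1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$, as long as $\mu\ge n^{-2}$. Stop earlier if the next probe would bring the total number of observations above $\varepsilon n$.

Keep the plans from the completed searches. Add the trivial plan, with the single cell $X$ and $K=0$, and assign it $\hat b=B^2$ and $S=0$. Index these plans by $k$. Choose a probability vector $(\lambda_k)$ that minimizes

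$$\bar b+\sigma^2\bar S^2/n,\qquad\text{where }\ \bar b=\sum\lambda_k\hat b_k,\quad\bar S=\sum\lambda_kS_k. \tag{3.4}$$

**3.4.** *The main sample.* We first construct a crude step function $f_0$, which serves only to reduce variance. In each cube of level $J_0$ fix one point. On that cube, let $f_0$ be the median of $\lceil\ell^2\rceil$ averages, each of $\lceil4\sigma^2\ell^2\rceil$ observations at the point.

For a cell $A$ of the $k$th plan, with smoother $K$, put $w_{kA}=\lambda_k(|A|D(K))^{1/2}$. If $w_{kA}>0$, take

$$n_{kA}=\big\lceil(1-3\varepsilon)\,n\,w_{kA}/\bar S\big\rceil$$

new observations at independent uniform points of $A$. Define, for $x\in A$,

$$\hat f_k(x)=K_Af_0(x)+\frac{|A|}{n_{kA}}\sum_iK_A(x,x_i)\big(y_i-f_0(x_i)\big), \tag{3.5}$$

where the sum runs over these observations. If $w_{kA}=0$, put $\hat f_k=0$ on $A$. The estimator $\hat f$ is $\sum\lambda_k\hat f_k$, truncated to $[-B,B]$.

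**3.5.** *The standard list.* It consists of those kernels below that satisfy (1.5):

- the zero kernel;
- the $L_2$ projections onto piecewise polynomials of degree at most $q$ on the cubes of level $i$, for $q\le\ell^{1/4}$ and $i\le J$;
- if $d=1$, the kernels $K_{m,j,w}$ of Lemma 1, for $m,j\le\ell^{1/4}$ and all powers $w$ of $1+\varepsilon$ in $[1,n]$.

For large $n$ there are at most $\ell^3$ of them. For fixed $q,m,j$, none is excluded by (1.5) once $n$ is large.

## 4. Localized bounds

All lower bounds in this section refer to independent $N(0,\sigma^2)$ errors. The upper bounds hold under (1.4). A design is *nonsequential* if its points, possibly random, are chosen before any response is seen.

**4.1.** Let $\Pi_{\mathscr P}$ be the projection onto piecewise polynomials of a fixed degree on a dyadic partition $\mathscr P$. For the corresponding plan $S\le CT(\mathscr P)$. So for every $f$ bounded by $B$, the standard procedure satisfies

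$$E\|\hat f-f\|^2\le C\inf_{\mathscr P}\Big\{\|f-\Pi_{\mathscr P}f\|^2+\frac{\ell^{48}}n\Big(\sum_{A\in\mathscr P}|A|^{1/2}\Big)^2\Big\}. \tag{4.1}$$

In the analogous inequality for an equidistant design, the number of cells appears in place of the squared sum. Apart from the logarithm, the new term cannot be reduced, even for a known partition.

**Proposition 1.** *If $\mathscr P$ has at most $n$ cells, every sequential procedure has maximal risk at least*

$$(\sigma^{-2}+\pi^2B^{-2})^{-1}\,T(\mathscr P)^2/n$$

*over the functions bounded by $B$ and constant on the cells.*

**4.2.** Let $d=1$. Let $U(\delta)$ be the set of $f\in W_2^m$ with $|f|\le B$ and $\|D^mf\|^2\le P$ for which $D^mf$ vanishes outside some interval of length $\delta$. The interval is unknown.

**Theorem 3.** *Let $\delta=n^{-\nu}$ with $0<\nu<1/(4m)$. The minimax risk over $U(\delta)$ among sequential procedures is asymptotic to*

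$$\gamma(m)\,P^r\,(\sigma^2\delta^2/n)^{1-r}, \tag{4.2}$$

*and the standard procedure attains it. For nonsequential designs, the minimax risk is at least $(1-o(1))\,\delta^{-(1-r)}$ times (4.2).*

As $\nu$ approaches $1/(4m)$, the rate in (4.2) approaches $n^{-1}$. The formula cannot hold for $\nu>1/(4m)$, because $U(\delta)$ contains the constants in $[-B,B]$.

**4.3.** Let $d\ge1$, $0<\alpha<d$, $\beta>0$ and $L\ge2$. Let $\Sigma(\alpha,\beta,L)$ be the set of $f$ with $|f|\le B$ for which some set $\Gamma\subset X$ has the following two properties.

- For every $j$, $\Gamma$ meets at most $L2^{j\alpha}$ cubes of level $j$.
- On every cube of level $j$ disjoint from $\Gamma$, $f$ differs by at most $L2^{-j\beta}$ from a polynomial of degree at most $\beta$.

Nothing further is assumed about the shape of $\Gamma$ or the size of the jumps.

**Theorem 4.** *Over $\Sigma(\alpha,\beta,L)$, the maximal risk of the standard procedure is at most*

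$$C\big(n^{-2\beta/(2\beta+d)}+\ell^{50}\,n^{-(d-\alpha)/\alpha}\big).$$

*Every sequential procedure has maximal risk at least $c\,(n^{-2\beta/(2\beta+d)}+n^{-(d-\alpha)/\alpha})$. With a nonsequential design, the maximal risk is also at least $c\,n^{-(d-\alpha)/d}$.*

For $d\ge2$, $\alpha=d-1$ and any $\beta$, these classes contain the piecewise constant classes of Castro, Willett and Nowak (2005). Those authors proved the lower bound $n^{-1/(d-1)}$ and approached it for cusp-free boundaries. For piecewise constant functions the proof in Section 5.5 gives the bound $C\ell^{50}n^{-1/(d-1)}$. Their lower bound is thus attained, up to logarithms, on the whole class.

## 5. Proofs

Throughout, $n$ is sufficiently large.

### 5.1. Analytic preliminaries

We need a version of Pinsker's filter on an interval whose kernel is bounded in the sense of (1.5). Put

$$\kappa=\frac1\pi\int_0^1(1-s^m)^2\,ds=\frac{2m^2}{\pi(m+1)(2m+1)}.$$

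**Lemma 1.** *For natural $m,j$ there is a constant $C_{m,j}$ with the following property. For every $w\ge1$ there is a kernel $K=K_{m,j,w}$ on $[0,1)^2$ such that $\sup_x\int|K(x,z)|\,dz\le C_{m,j}$ and, for all $f\in W_2^m$,*

$$\|f-Kf\|^2\le(1+j^{-1})w^{-2m}\|D^mf\|^2,\qquad D(K)\le(1+j^{-1})\kappa w+C_{m,j}.$$

**Proof.** Fix a small $\eta>0$. Choose a smooth, even, compactly supported function $\hat k_0$, equal to 1 near zero, with $(1-|s|^m)_+\le\hat k_0(s)\le1$, and close to this lower bound in $L_2$. It is the Fourier transform of a Schwartz function $k_0$.

Approximate $k_0$ in the Schwartz topology by a smooth function $k$, supported in some $[-M,M]$, with the same moments of orders less than $m$. Then $|\hat k(s)-\hat k_0(s)|\le|s|^m\int|x|^m|k-k_0|$. We can thus arrange that

$$|1-\hat k(s)|\le(1+\eta)|s|^m,\qquad\int k^2\le(1+\eta)\kappa.$$

Convolution with $k$ reproduces polynomials of degree less than $m$.

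For $M/w\le x\le1-M/w$ put $K(x,z)=wk(w(x-z))$. Extend $f$ to the line so that $D^mf=0$ outside $[0,1]$. The difference between $f$ and its convolution with $wk(w\,\cdot)$ has compact support. Its Fourier transform has modulus $|1-\hat k(s/w)|\,|s|^{-m}$ times that of $D^mf$. Its norm is therefore at most $(1+\eta)w^{-m}\|D^mf\|$. This part of the kernel contributes at most $(1+\eta)\kappa w$ to $D(K)$.

Cut the rest of $[0,1)$ into at most $2M/\eta+2$ intervals of length at most $\eta/w$. On each, let $K$ be the projection onto polynomials of degree less than $m$. Each interval adds $m$ to $D(K)$. By Taylor's formula, their total squared error is at most $(\eta/w)^{2m}\|D^mf\|^2$. The integrals $\int|K(x,z)|\,dz$ are bounded independently of $w$. It remains to take $\eta$ small in terms of $j$. □

### 5.2. Estimating a bias

We use the median of means [Nemirovsky and Yudin (1983)]. Suppose that successive draws have conditional mean $z$ and conditional variance at most $s^2$. By Chebyshev's inequality, an average of $\lceil4s^2/t^2\rceil$ draws is within $t$ of $z$ with conditional probability at least $3/4$. By Azuma's inequality, the median of $\lceil\ell^2\rceil$ successive such averages is within $t$ of $z$, except with probability $e^{-\ell^2/8}$.

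**Lemma 2.** *Let $h$ be a function on a cube $A$ with $|h|\le1$, and put $H=|A|^{-1}\int_Ah^2$. Suppose that at any chosen $x$ we can draw a variable with conditional mean $h(x)$ and conditional variance at most 1. Let $\Delta\ge n^{-3}$. Then a predetermined number of draws, at most $C\ell^{10}/\Delta$, yields $\hat H\ge0$ such that*

$$H\le\hat H\le(1+\varepsilon)H+\Delta$$

*with probability at least $1-n^{-4}$.*

**Proof.** If $\Delta\ge1$, take $\hat H=1$ and make no draws. Otherwise put $u_j=2^j\Delta/4$, and let $j_*\le C\ell$ be the first index with $u_{j_*}\ge2$. Define

$$\varphi_j(t)=\min\{(t-u_{j-1})_+,\ u_j-u_{j-1}\},\qquad1\le j\le j_*.$$

These functions are nondecreasing, and their sum is $(t-\Delta/4)_+$ for $t\le2$.

Put $\eta=\varepsilon/10$. For each $j$ choose $N_j=\lceil\ell^5u_j/\Delta\rceil$ independent uniform points of $A$. At each point compute a median of means $\hat h$ with tolerance $\eta u_{j-1}^{1/2}$. This takes at most $C\ell^4/u_j$ draws per point, hence at most $C\ell^{10}/\Delta$ in all. When the tolerance is met,

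$$\varphi_j\big((1-\eta)^2h^2\big)\le\varphi_j(\hat h^2)\le\varphi_j\big((1-\eta)^{-2}h^2\big). \tag{5.1}$$

Indeed, the left inequality is trivial unless $h^2>u_{j-1}$, and in that case $|\hat h|\ge(1-\eta)|h|$. The right one follows in the same way with $h$ and $\hat h$ interchanged.

Each outer member of (5.1), evaluated at the $N_j$ points, gives independent identically distributed variables in $[0,u_j]$. By Bernstein's inequality, their average differs from their expectation $e$ by at most

$$\eta e+Cu_j\ell^2/(\eta N_j)\le\eta e+C\Delta/\ell^2,$$

except with probability $2e^{-\ell^2}$.

Let $H_0$ be the sum over $j$ of the averages of $\varphi_j(\hat h^2)$. Outside the exceptional events,

$$(1-\eta)^3H-\Delta/4-C\Delta/\ell\le H_0\le(1+\eta)(1-\eta)^{-2}H+C\Delta/\ell.$$

Thus $|H_0-H|\le(\varepsilon H+\Delta)/3$, and $\hat H=(H_0+\Delta/3)/(1-\varepsilon/3)$ has the required property. The number of exceptional events is polynomial in $n$, and each has probability at most $2e^{-\ell^2/8}$. □

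**Lemma 3.** *For every dyadic cube $A$ and every $\mu\in[n^{-2},1]$, there is a probe with at most $\ell^{16}|A|^{1/2}/\mu$ observations for which (3.1) holds with conditional probability at least $1-n^{-3}$, given the past. If the probe uses no observations, then $\hat b(A,K)$ does not depend on $K$.*

**Proof.** Fix $K$ and $x\in A$, and put $s(x)=\int_A|K_A(x,z)|\,dz\le\ell$. Observe a response $y$ at $x$. If $s(x)>0$, draw $Z$ with density $|K_A(x,\cdot)|/s(x)$ and observe a response $y'$ at $Z$. The variable

$$y-s(x)\operatorname{sign}(K_A(x,Z))\,y',$$

read as $y$ if $s(x)=0$, has conditional mean $(f-K_Af)(x)$. Its conditional second moment is at most $\Lambda^2=2(1+\ell^2)(B^2+\sigma^2)$.

Apply Lemma 2 with $h=(f-K_Af)/\Lambda$ and $\Delta=\mu|A|^{-1/2}\Lambda^{-2}$, and put $\hat b(A,K)=|A|\Lambda^2\hat H$. Doing this for all $K\in\mathscr K_n$ takes at most $C\ell^{15}|A|^{1/2}/\mu$ observations. The last assertion corresponds to the case $\Delta\ge1$. □

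### 5.3. Main argument of proof

**Proof of Theorem 1.** We first count observations. The searches use at most $\varepsilon n$, and $f_0$ uses at most $Cn^{1/2}\ell^4\le\varepsilon n$. If $w_{kA}>0$, the minimizer in (3.2) had $D(K)>0$. By Lemma 3 the corresponding probe then used at least one observation. So there are at most $\varepsilon n$ such pairs $(k,A)$, and $\sum n_{kA}\le(1-2\varepsilon)n$. The total is at most $n$.

Let $G$ be the event that all probes performed satisfy (3.1) and that

$$e:=\sup|f-f_0|\le\Omega_n(f)+\varepsilon.$$

Probes without observations cannot fail, and there are at most $n$ others. Hence $\Pr(G^c)\le1/n$.

Fix a plan, with characteristics $b,S,T$; note that $T\ge1$. We may assume that all its cells have level at most $J$. To see this, replace each level-$J$ cube that the plan subdivides by a single cell with smoother 0. By subadditivity of the square root, there are at most $2^{dJ/2}T$ such cubes and $T$ does not increase. Neither does $S$. The bias $b$ increases by at most $B^22^{-dJ/2}T\le B^2T^2/n$, which the last term of (1.7) will absorb.

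Put

$$U=S+(J+2)T/\theta,\qquad\tilde R=b+\sigma^2U^2/n,\qquad\mu_*=\varepsilon\sigma(\tilde R/n)^{1/2}.$$

We claim that on $G$,

$$\bar b+\sigma^2\bar S^2/n\le(1+5\varepsilon)\tilde R. \tag{5.2}$$

The left side is at most $B^2$ because the trivial plan is available. We may therefore assume $\tilde R\le B^2$, and then $n^{-2}\le\mu_*\le1$.

Consider the search at price $\mu$. By (3.1), the costs of those cells of $\mathscr P$ that have been probed add up to at most $(1+\varepsilon)b/\mu+S+T$. The cells of $\mathscr P$ and their ancestors satisfy $\sum|I|^{1/2}\le(J+1)T$, since each level contributes at most $T$. By Theorem A1(i), at every stage of the search,

$$\sum_{I\in\mathscr T}|I|^{1/2}\le\theta\,(2b/\mu+U).$$

For $\mu\ge\mu_*$, the search thus requires at most

$$\ell^{16}\theta\,(2b/\mu^2+U/\mu)\le3\ell^{18}\theta\,n/\sigma^2$$

observations. There are at most $3\ell^2$ prices, and $9\ell^{20}\theta/\sigma^2\le\varepsilon$. Hence all searches with $\mu\ge\mu_*$ are completed. For each of them, Theorem A1(ii) gives

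$$\hat b_\mu+\mu S_\mu\le(1+\varepsilon)b+\mu U. \tag{5.3}$$

Put $\mu_0=2\sigma^2\bar S/n$. Since (3.4) is at most $B^2$, we have $\mu_0\le2\sigma Bn^{-1/2}\le1$. The first-order condition for the minimum in (3.4) is

$$\bar b+\mu_0\bar S\le\hat b_k+\mu_0S_k\qquad\text{for all }k.$$

Take a price $\mu$ of the grid between $\max(\mu_0,\mu_*)$ and $(1+\varepsilon)\max(\mu_0,\mu_*)$. By (5.3),

$$\begin{aligned}\bar b+\frac{\sigma^2\bar S^2}n&=\bar b+\mu_0\bar S-\frac{n\mu_0^2}{4\sigma^2}\\&\le(1+\varepsilon)b+(1+\varepsilon)\mu_0U-\frac{n\mu_0^2}{4\sigma^2}+2\mu_*U\\&\le(1+\varepsilon)b+(1+\varepsilon)^2\frac{\sigma^2U^2}n+2\varepsilon\tilde R.\end{aligned}$$

This proves (5.2).

Now condition on everything that precedes the observations in (3.5), and suppose that $G$ holds. For $\lambda_k>0$, the mean of $\hat f_k$ is $K_Af$ on each cell. By convexity and the left side of (3.1), the squared bias of $\sum\lambda_k\hat f_k$ is at most $\bar b$. The centered summands in (3.5) are martingale differences with values in $L_2$. The integrated variance is therefore at most

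$$(\sigma^2+e^2)\sum_{w_{kA}>0}\frac{w_{kA}^2}{n_{kA}}\le\frac{(\sigma^2+e^2)\bar S^2}{(1-3\varepsilon)n}.$$

Truncation can only reduce the loss, and it bounds the loss by $4B^2$ on $G^c$. With (5.2) we obtain

$$E\|\hat f-f\|^2\le\big(1+\Omega_n(f)^2/\sigma^2+C\varepsilon\big)\tilde R+4B^2/n.$$

Finally $U\le S+C\ell^{23}T$, so that $U^2\le(1+\varepsilon)S^2+C\ell^{47}T^2$. This yields (1.7). □

### 5.4. The Sobolev bounds

Let $v_A$ be the value of $v$ on $A\in\mathscr A$, and put $V=\int v^a$. For $V>0$ define $t$ and the cutoff frequencies $\omega_A$ by

$$t^{2m+1}=\frac{2mn}{\sigma^2\kappa V},\qquad\omega_A=t\,v_A^{2a}.$$

Direct calculation gives

$$\rho_n(v)=t^{-2m}V+\frac{\sigma^2\kappa tV^2}n=\frac m{\pi(m+1)}\cdot\frac{\sigma^2tV^2}n. \tag{5.4}$$

Since $V\ge|A|v_A^a$, $a(2-r)=r$ and $|A|v_A\le P$, we also have

$$|A|\omega_A\le Cn^r|A|^{1-r}v_A^r\le Cn^r|A|^{1-2r}. \tag{5.5}$$

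If $V=0$, put $\omega_A=0$; the terms containing $V$ below are then absent.

**Proof of Theorem 2(i).** The bounds $|f|\le B$ and $\|D^mf\|^2\le P$ imply $\|Df\|\le C$. Hence $\Omega_n(f)\to0$ uniformly.

Fix $j$. Decompose each $A\in\mathscr A$ into its maximal dyadic subintervals $I$. There are at most two of each length, so $\sum_{I\subset A}|I|^{1/2}\le7|A|^{1/2}$. On $I$ use $K_{m,j,w}$, where $w$ is the smallest power of $1+\varepsilon$ not less than $\max(1,|I|\omega_A)$. By (5.5), this kernel is in the standard list.

After rescaling, Lemma 1 gives for this plan

$$b\le(1+j^{-1})\sum_{v_A>0}\omega_A^{-2m}|A|v_A=(1+j^{-1})\,t^{-2m}V,$$

$$S\le\big((1+j^{-1})(1+\varepsilon)\kappa t\big)^{1/2}V+C'_{m,j}\,T(\mathscr A).$$

By (5.4), it follows that

$$R_n(f,\chi)\le(1+j^{-1})(1+\varepsilon)^2\rho_n(v)+C''_{m,j}\,\ell\,T(\mathscr A)^2/n.$$

Apply Theorem 1. As $j$ is arbitrary, the assertion follows. □

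Part (ii) is contained in the next lemma. Let $T_+$ be the sum of $|A|^{1/2}$ over the cells with $v_A>0$.

**Lemma 4.** *Let the errors be independent $N(0,\sigma^2)$. Consider a sequential procedure with any fixed number of observations. Suppose that, for every $f$, the expected number of its design points in $\{v>0\}$ is at most $n$. Then, uniformly over such procedures and over profiles with $\int v\le P$,*

$$\sup_{f\in W(v)}E\|\hat f-f\|^2\ge(1-o(1))\rho_n(v)-\ell^{50}T_+^2/n.$$

**Proof.** Fix a small $\eta>0$. It suffices to prove the bound over $W((1+\eta)v)$ with the factor $1-C\eta-o(1)$, where $C$ does not depend on $\eta$. One then applies it to $v/(1+\eta)$ and lets $\eta\to0$. We may assume $\rho_n(v)>\ell^{50}T_+^2/n$ and $|\hat f|\le B$.

Put

$$M=\sigma^2tV^2/n,\qquad q_A=|A|v_A^a/V,\qquad e_A=\sigma^2V/(nv_A^a)\quad(v_A>0).$$

Then $\sum q_A=1$ and $e_A|A|\omega_A=Mq_A$. Call $A$ *large* if $|A|\omega_A\ge\ell^2$. Since $q_A=|A|\omega_A^{1/2}/(t^{1/2}V)$, the other cells have

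$$\sum q_A\le\ell\,T_+/(t^{1/2}V)=o(1).$$

By (5.5), a large cell has length at least $c/n$. There are thus at most $Cn$ large cells. Also $T_+^2\ge c/n$, whence $M\ge n^{-2}$.

*The prior.* We use Pinsker's normal prior on each large cell. Let $Z_A$ be the random trigonometric polynomial in the orthonormal functions

$$(2/|A|)^{1/2}\cos(2\pi jx/|A|),\qquad(2/|A|)^{1/2}\sin(2\pi jx/|A|),$$

where $j$ runs over the integers with $s_j:=2\pi j/(|A|\omega_A)\in[\eta,1)$. All coefficients are independent centered normal, and the two with index $j$ have variance $\tau_j^2=e_A(s_j^{-m}-1)$.

Take a smooth $\psi$ with compact support in $(0,1)$, with $0\le\psi\le1$, and with $\psi=1$ outside a set of measure $\eta^{m+1}$. Let $\psi_A$ be its rescaling to $A$. Put $f=\sum\psi_AZ_A$, the sum being over large cells.

*Concentration.* The $s_j$ have spacing at most $2\pi/\ell^2$. Riemann sums give, uniformly over large cells,

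$$E\|D^mZ_A\|^2\le(1+o(1))\,\frac{e_A|A|\omega_A^{2m+1}}\pi\int_0^1(s^m-s^{2m})\,ds=(1+o(1))|A|v_A.$$

The variable $\|D^mZ_A\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $e_A\omega_A^{2m}\le C|A|v_A/\ell^2$. By Bernstein's inequality, it exceeds $(1+\eta/2)|A|v_A$ with probability at most $\exp(-c_\eta\ell^2)$.

All frequencies of $Z_A$ are at least $\eta\omega_A\ge\eta\ell^2/|A|$. Leibniz's rule therefore gives $\|D^m(\psi_AZ_A)\|\le(1+o(1))\|D^mZ_A\|$. Since $Z_A$ has a zero,

$$\sup Z_A^2\le2\|Z_A\|\,\|DZ_A\|\le2(\eta\ell^2)^{1-2m}\|D^mZ_A\|^2.$$

Consequently $f\in W((1+\eta)v)$, except with probability $Cn\exp(-c_\eta\ell^2)$.

Next,

$$\sum_AE\|Z_A\|^2\le\eta^{-m}M. \tag{5.6}$$

As $M$ is bounded, so is $E\|\hat f-f\|^4$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(n^{-2})=o(M)$ to the Bayes risk. It remains to bound the Bayes risk under the untruncated prior.

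*The Bayes risk.* The rule that selects the design points contributes a factor to the likelihood that does not involve $f$. The posterior of the coefficients is therefore normal. Its precision matrix is the prior precision plus $\sigma^{-2}$ times the Gram matrix of the regressors at the realized design.

A diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the corresponding diagonal entry. Let $N_A$ be the number of design points in $A$. Using $\psi_A\le1$, $\cos^2+\sin^2=1$ and convexity, we find that the two posterior variances with index $j$ add up to at least

$$2\big(\tau_j^{-2}+N_A/(\sigma^2|A|)\big)^{-1}.$$

Put $u_A=EN_A/(nq_A)$, so that $\sum q_Au_A\le1$. By Jensen's inequality, followed by the tangent bound at $u_A=1$, the expectation of the last display is at least

$$2\big(\tau_j^{-2}+u_A/e_A\big)^{-1}\ge2e_A\big\{(1-s_j^m)-(1-s_j^m)^2(u_A-1)\big\}.$$

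Write $I_k=\pi^{-1}\int_\eta^1(1-s^m)^k\,ds$. Summing over $j$ and over the large cells shows that the Bayes risk for estimating the $Z_A$ is at least

$$M\sum q_A\big\{I_1+I_2-o(1)-(I_2+o(1))u_A\big\}\ge M(I_1-o(1)).$$

Now $f=Z_A$ except on a fraction $\eta^{m+1}$ of $A$, and $EZ_A(x)^2$ is constant on $A$. By (5.6), discarding these parts of the cells lowers the integrated expected posterior variance by at most $\eta M$. Since $I_1\ge m/(\pi(m+1))-\eta$, the result follows from (5.4). □

**Proof of Theorem 3.** The class $U(\delta)$ is the union of the classes $W(v)$ with $v=P/\delta$ on an interval of length $\delta$ and $v=0$ elsewhere. For these profiles $T(\mathscr A)^2\le3$, and $\rho_n(v)$ equals (4.2). Moreover $n\rho_n(v)$ is a constant times $(n\delta^{4m})^r$, which is a positive power of $n$. Theorem 2 gives the first assertion.

For a nonsequential design, consider $\lfloor1/\delta\rfloor$ disjoint intervals of length $\delta$. One of them receives in expectation at most $n'=\lceil n/\lfloor1/\delta\rfloor\rceil\sim n\delta$ points. Apply Lemma 4 to that interval, with $n'$ in place of $n$ and $T_+^2=\delta$. The main term is asymptotic to $\gamma(m)P^r(\sigma^2\delta/n)^{1-r}$, and the remainder is $O(\ell^{50}/n)$. □

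### 5.5. The remaining bounds

We use the van Trees inequality [Gill and Levit (1995)] in the following form. Let $f=\sum\vartheta_A\psi_A$, where the cells $A$ are disjoint, $\psi_A$ vanishes outside $A$ and $|\psi_A|\le1$. Let the $\vartheta_A$ be independent with density $s^{-1}\cos^2(\pi\vartheta/2s)$ on $[-s,s]$. The information of this prior is $\pi^2/s^2$. Under any sequential design with normal errors, the expected Fisher information for $\vartheta_A$ is at most $EN_A/\sigma^2$. Hence

$$E\|\hat f-f\|^2\ge\sum_A\frac{\|\psi_A\|^2}{EN_A/\sigma^2+\pi^2/s^2}. \tag{5.7}$$

**Proof of Proposition 1.** In (5.7) take $s=B$ and let $\psi_A$ be the indicator of $A$. The denominators add up to at most $n(\sigma^{-2}+\pi^2B^{-2})$. Apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 4.** Let $j$ be the smallest integer with $2^{j\alpha}\ge2n$.

For the upper bound, start from $X$ and split every cube that meets $\Gamma$, down to level $j$. The resulting partition has at most $C2^{i\alpha}$ cells of level $i$. Therefore

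$$T\le C\sum_{i\le j}2^{i(\alpha-d/2)},\qquad T^2/n\le C\ell^2\big(n^{-1}+n^{-(d-\alpha)/\alpha}\big).$$

On the cells that meet $\Gamma$ use the smoother 0. They contribute at most $C2^{-j(d-\alpha)}\le Cn^{-(d-\alpha)/\alpha}$ to $b$.

Let $h$ be a power of 2 of order $n^{-1/(2\beta+d)}$. On every other cell, project onto polynomials of degree at most $\beta$ on its subcubes of side $h$, or on the cell itself if it is smaller. These cells contribute at most $L^2h^{2\beta}$ to $b$, and $S\le C(h^{-d/2}+T)$. Theorem 1 now gives the upper bound.

If $f$ is constant on the cubes disjoint from $\Gamma$, take $h=1$ instead. These cells then have no bias, and the risk is at most $C\ell^{50}(n^{-1}+n^{-(d-\alpha)/\alpha})$. This is the bound quoted in Section 4.3.

For the lower bounds, first let $\psi_A$ be rescaled copies of a fixed smooth bump on the cubes of side $h$, with $h$ of order $n^{-1/(2\beta+d)}$. Take $s=ch^\beta$ with $c$ small. By Taylor's formula, the resulting functions are in the class, with $\Gamma$ empty. By (5.7) and convexity, the risk is at least $c/(nh^d+h^{-2\beta})$, which is of order $n^{-2\beta/(2\beta+d)}$.

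Next choose, for each $i$, a family $\mathscr Q_i$ of $\lceil2^{i\alpha}\rceil$ cubes of level $i$, each contained in a member of $\mathscr Q_{i-1}$. This is possible because $\alpha<d$. Let $f=\pm B$ on the cubes of $\mathscr Q_j$, with independent symmetric signs, and $f=0$ elsewhere. Taking for $\Gamma$ one point from each of these cubes shows that $f\in\Sigma(\alpha,\beta,L)$. At least $n$ of the cubes receive no design point, and their signs remain symmetric given the data. The Bayes risk is thus at least $B^2n2^{-jd}\ge cn^{-(d-\alpha)/\alpha}$.

For a nonsequential design, let $j$ instead be the smallest integer with $2^{jd}\ge2n$. At least half of all cubes of level $j$ receive no point. Move the families $\mathscr Q_i$ by a uniformly random automorphism of the dyadic tree of depth $j$. On average, at least half of the cubes of $\mathscr Q_j$ are then empty. For some automorphism, the Bayes risk is therefore at least $c2^{j(\alpha-d)}\ge cn^{-(d-\alpha)/d}$. □

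## APPENDIX

**A tree search result.** Consider the dyadic cubes of level at most $J$, each with a weight $p(A)\ge0$ and a cost $c(A)\ge0$. In Section 3, $p(A)=|A|^{1/2}$. A *tree* is a family obtained from $\{X\}$ by repeatedly adding all children of a leaf.

Let $p(\mathscr T)$ be the total weight of a tree, and $p(\mathscr T,A)$ the total weight of its members strictly inside $A$. Call $\mathscr T$ *admissible* if $p(\mathscr T,A)\le\theta c(A)$ for all $A\in\mathscr T$. Call it *maximal* if, in addition, no leaf of level less than $J$ can be split without destroying admissibility.

**Theorem A1.** *Let $\mathscr P$ be any partition of $X$ into dyadic cubes of level at most $J$, and let $\mathscr S$ be the tree whose leaves are its cells.*

(i) *If $\mathscr T$ is admissible, then*

$$p(\mathscr T)\le p(\mathscr S)+\theta\sum c(A),$$

*where the sum is over those $A\in\mathscr P$ that have been split in $\mathscr T$.*

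(ii) *If $\mathscr T$ is maximal, it contains a partition $\mathscr P'$ of $X$ with*

$$\sum_{A\in\mathscr P'}c(A)\le\sum_{A\in\mathscr P\cap\mathscr T}c(A)+p(\mathscr S)/\theta.$$

**Proof.** A member of $\mathscr T$ either belongs to $\mathscr S$ or lies strictly inside a cell of $\mathscr P$ that has been split in $\mathscr T$. Admissibility at these cells gives (i).

For (ii), call a leaf $I$ of $\mathscr T$ *premature* if it is split in $\mathscr S$. By maximality, each premature $I$ lies in some $A\in\mathscr T$ such that

$$\theta c(A)<p(\mathscr T,A)+\sum_{I'\text{ child of }I}p(I').$$

The cube $A$ is split in $\mathscr S$. The children of $I$ belong to $\mathscr S$ but not to $\mathscr T$. The argument for (i), applied inside $A$, therefore gives

$$c(A)\le p(\mathscr S,A)/\theta+\sum_{A'\in\mathscr P\cap\mathscr T,\ A'\subset A}c(A'). \tag{A.1}$$

Select one such $A$ for each premature leaf, and retain those selected cubes that are maximal under inclusion. They are disjoint. Every cell of $\mathscr P$ outside them belongs to $\mathscr T$, since otherwise it would lie strictly inside a premature leaf. Let $\mathscr P'$ consist of these cells and the retained cubes. Summing (A.1) over the retained cubes proves (ii). □
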